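\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\G}{\mathcal{G}}
\DeclareMathOperator*{\argmax}{arg\,max}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Tight Complexity of Stochastic Mirror Descent for Min-Max Constraints without a Change of Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Training a classifier under AUC-based fairness constraints leads to a convex program whose objective and constraint functions are maxima over auxiliary variables. Its level-set subproblem is not jointly concave in the multipliers and the auxiliary variables. Yao, Lin and Yang restore concavity by a change of variables and use a Bregman divergence that couples the two blocks. We determine what can be achieved without this device. We consider stochastic mirror descent in the original variables, with the Euclidean distance for the primal and auxiliary variables and a general permutation-invariant distance generating function for the $m$ multipliers. The three blocks have separately tuned step sizes with a common non-increasing schedule, and the output is the step-weighted average. On bounded Lipschitz problems, the best such method needs $\Theta(m\epsilon^{-2}\ln(1/\epsilon))$ iterations in the worst case, while the coupled divergence needs $O(\epsilon^{-2}\ln m)$. The logarithmic barrier attains the optimum. For fixed $m$, the Tsallis entropy of order $1-p\in(0,1)$ needs $\Theta(\epsilon^{-1-1/p})$ iterations, the Shannon entropy needs $\exp(\Theta(1/\epsilon))$, and the Euclidean distance cannot guarantee a small error with any number of iterations.
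\end{abstract}

\section{INTRODUCTION}
\label{sec:intro}
A scoring model used for lending or bail decisions is often required to rank different demographic groups fairly. One can express this requirement by constraints on the areas under the ROC curve (AUC) between pairs of groups. With a quadratic surrogate loss, each AUC becomes the value of a min-max problem whose stochastic gradient needs a single data point~\citep{ying2016}. \citet{yao2023} used this fact to write fair AUC optimization as a stochastic program with min-max constraints, which they solved by the level-set method of \citet{lin2020}.

The difficulty in their approach lies in the level-set subproblem. It assigns a multiplier $y_i$ to the $i$th function, and that function contains its own maximization variable $\alpha_i$. The products of $y_i$ with functions of $\alpha_i$ destroy joint concavity, so the theory of stochastic mirror descent (SMD) by \citet{nemirovski2009} does not apply. \citet{yao2023} point this out, replace $\alpha_i$ by $y_i\alpha_i$, and equip the new variables with a Bregman divergence that couples $y$ and $\alpha$. This is the central algorithmic step of their work.

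Their analysis leaves open whether the step is needed. SMD might converge in the original variables despite the missing theory, perhaps with a faster time scale for $\alpha$ or another geometry on the simplex. The obstacle is that the gradient in $\alpha_i$ is proportional to $y_i$. A constraint that is slack for a while loses its multiplier, so $\alpha_i$ almost stops moving. If the constraint is violated later, it is evaluated at an outdated $\alpha_i$ and may still look slack. Keeping the multipliers large biases the primal variable, and enlarging the step size of $\alpha$ amplifies the noise.

In this paper, we determine the best compromise between these effects up to a constant factor. We study SMD in the original variables with Euclidean steps for $x$ and $\alpha$ and a permutation-invariant distance generating function for $y$. The step sizes of the three blocks are arbitrary multiples of one non-increasing schedule, and the output is the step-weighted average. Our main result is that every such method needs $\Omega(m\epsilon^{-2}\ln(1/\epsilon))$ iterations on bounded Lipschitz problems with $m$ functions, even if the distance generating function is designed for the given $m$ and $\epsilon$. We also show that the logarithmic barrier matches this bound. Hence, for the three functions in \citet{yao2023}, the change of variables can be dropped at the cost of one logarithmic factor, and this factor cannot be removed. With many constraints, the change of variables reduces the dependence on $m$ from linear to logarithmic. The customary geometries are much slower than the barrier (Table~\ref{tbl:summary}), and we give an AUC problem with a linear model on which the entropic method, with exact gradients, converges to an infeasible model. Our lower bounds concern this family of algorithms and are not information-theoretic. Their hard instances have the min-max structure of the AUC problem, but we do not claim that they arise from data.

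\begin{table}[t]
\centering
\caption{Worst-case number of iterations for expected error $\epsilon$ under Assumption~\ref{assum:class}. All rows but the first refer to Algorithm~\ref{alg:smd} with the best step sizes. In the last three rows, $m$ and $p$ are fixed and $\epsilon\to0$.}
\label{tbl:summary}
\vskip 0.1in
\begin{tabular}{l|l|l}
\toprule
Geometry of the dual variables & Iterations & Statement\\
\midrule
Coupled divergence of \citet{yao2023} & $O(\epsilon^{-2}\ln m)$ & Proposition~\ref{prop:coupled}\\
\midrule
Any admissible function of $y$ & $\Omega(m\epsilon^{-2}\ln(1/\epsilon))$ & Theorem~\ref{thm:universal}\\
Logarithmic barrier & $\Theta(m\epsilon^{-2}\ln(1/\epsilon))$ & Theorem~\ref{thm:power}\\
Tsallis entropy of order $1-p\in(0,1)$ & $\Theta(\epsilon^{-1-1/p})$ & Theorem~\ref{thm:power}\\
Shannon entropy & $\exp(\Theta(1/\epsilon))$ & Theorem~\ref{thm:power}\\
Euclidean distance & $+\infty$ & Theorem~\ref{thm:power}\\
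\bottomrule
\end{tabular}
\end{table}

\section{RELATED WORKS}
The change of variables and the divergence in \citet{yao2023} build on the level-set method of \citet{lin2018} for finite-sum constraints. Similar dilated distance generating functions are used in sequential games~\citep{hoda2010}, and a similar lifting is used in robust optimization~\citep{postek2021}. Other methods for robust, semi-infinite or compositional constraints update the inner variable of each constraint by a separate rule that is not scaled by the multiplier~\citep{bental2015,honguyen2018,yang2022,yao2023b}. All of these works avoid running mirror descent on the non-concave formulation. To our knowledge, the complexity of doing so has not been determined for any geometry. Oracle lower bounds for stochastic functional constraints, such as those of \citet{abronin2026}, apply to all algorithms and so do not separate one divergence from another.

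Convexity that appears only after a change of variables has been studied under the name of hidden convexity~\citep{fatkhullin2024}. That theory assumes a well-conditioned transformation, whereas $(y_i,\alpha_i)\mapsto(y_i,y_i\alpha_i)$ degenerates at $y_i=0$. The same degeneracy occurs in policy gradient methods, where it is handled by exploration or barrier regularization~\citep{agarwal2021,daskalakis2020}. \citet{li2021} show that softmax policy gradient can take exponential time in the horizon. Their bound is for one parameterization, while ours optimizes over the geometry. \citet{levy2019} prove lower bounds over families of distance generating functions for convex problems. There, the obstruction comes from the shape of a high-dimensional domain. Our primal variable has dimension at most two.

The closest idea to our upper bound is due to \citet{agarwal2017}. They observed that a master algorithm with exponential weights can starve its base bandit algorithms of feedback, and they used the logarithmic barrier to prevent this. We borrow that idea. Their method also uses importance weighting and increasing learning rates. We need neither, because the term $-\alpha^2$ absorbs the variation of the step size in the telescoping argument of \citet{hazan2007}. Our lower bound shows that, in the present problem, no other admissible geometry improves on the barrier by more than a constant factor.

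\section{PRELIMINARIES}
\label{sec:preliminary}
Let $m\geq2$, let $\I=[-1,1]$, and let $\Delta_m$ be the simplex in $\mathbb{R}^m$. For a random data point $z$ and $i=1,\dots,m$, define
\[
g_i(x,\alpha;z):=F_i(x;z)+\alpha G_i(x;z)-\alpha^2,\qquad f_i(x):=\max_{\alpha\in\I}\E[g_i(x,\alpha;z)].
\]
One of the functions is the objective and the others are constraints. The level parameter and the right-hand sides are absorbed into the $F_i$. With $\Pc(x):=\max_if_i(x)$, the level-set subproblem is
\begin{equation}
\label{eq:problem}
H:=\min_{x\in\X}\Pc(x)=\min_{x\in\X}\ \max_{y\in\Delta_m,\ \alpha\in\I^m}\ \sum_{i=1}^my_i\E[g_i(x,\alpha_i;z)].
\end{equation}

\begin{assumption}
\label{assum:class}
The set $\X\subset\mathbb{R}^d$ is convex and compact, has diameter at most $4$, and contains a given initial point $x_0$. The functions $F_i$ and $G_i$ are differentiable in $x$, and $|F_i|$, $|G_i|$, $\|\nabla F_i\|_2$ and $\|\nabla G_i\|_2$ are at most $4$ on $\X$ for every $z$. For every $\alpha\in\I$, the function $\E[g_i(\cdot,\alpha;z)]$ is convex.
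\end{assumption}

\begin{definition}[Admissible function]
\label{def:admissible}
A lower semicontinuous convex function $\omega:\Delta_m\to\mathbb{R}\cup\{+\infty\}$ is \textbf{admissible} if it is invariant under permutations of the coordinates, is strictly convex on its domain, and satisfies one of the following conditions.
\begin{itemize}
\item[1.] It is finite and continuously differentiable on $\Delta_m$.
\item[2.] It is finite and continuously differentiable on the relative interior of $\Delta_m$, and its slope tends to $+\infty$ along each segment from the relative interior to the relative boundary.
\end{itemize}
Its Bregman divergence is $V(y,y'):=\omega(y)-\omega(y')-\langle\nabla\omega(y'),y-y'\rangle$.
\end{definition}

We do not require $\omega$ to be bounded or to be a sum over the coordinates. Algorithm~\ref{alg:smd} is the SMD method of \citet{nemirovski2009} applied directly to \eqref{eq:problem}, with step sizes $\gamma_t$ and distance generating function $\frac{1}{2\eta}\|x\|_2^2+\frac1\tau\omega(y)+\frac{1}{2\theta}\|\alpha\|_2^2$. Here $\Pi$ denotes the Euclidean projection. Since $\eta$, $\tau$ and $\theta$ are arbitrary, the normalization $\sum_t\gamma_t=1$ is not a restriction. Constant steps and steps proportional to $1/\sqrt{t+1}$ are both covered.

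\begin{algorithm}[t]
\caption{Stochastic Mirror Descent in the Original Variables}
\label{alg:smd}
\begin{algorithmic}[1]
\State \textbf{Input:} An admissible $\omega$, scales $\eta,\tau,\theta>0$, and $\gamma_0\geq\dots\geq\gamma_{T-1}>0$ with $\sum_t\gamma_t=1$.
\State Set $y_0=(\frac1m,\dots,\frac1m)$, $\alpha_0=0$ and $(\eta_t,\tau_t,\theta_t)=\gamma_t(\eta,\tau,\theta)$.
\For{$t=0$ \textbf{to} $T-1$}
\State Draw an independent sample $z_t$ and let $\hat g_{t,i}=g_i(x_t,\alpha_{t,i};z_t)$ for $i=1,\dots,m$.
\State $x_{t+1}=\Pi_\X(x_t-\eta_t\nabla_t)$, where $\nabla_t=\sum_iy_{t,i}\nabla_xg_i(x_t,\alpha_{t,i};z_t)$.
\State $y_{t+1}=\argmax_{y\in\Delta_m}\{\tau_t\langle\hat g_t,y\rangle-V(y,y_t)\}$.
\State $\alpha_{t+1,i}=\Pi_\I\big(\alpha_{t,i}+\theta_ty_{t,i}(G_i(x_t;z_t)-2\alpha_{t,i})\big)$ for $i=1,\dots,m$.
\EndFor
\State \textbf{Output:} $\bar x=\sum_{t=0}^{T-1}\gamma_tx_t$.
\end{algorithmic}
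\end{algorithm}

\begin{definition}[Complexity]
An input of Algorithm~\ref{alg:smd} is \textbf{$\epsilon$-accurate} if $\E[\Pc(\bar x)]-H\leq\epsilon$ for every problem with $m$ functions that satisfies Assumption~\ref{assum:class}. We denote by $T_\omega(\epsilon)$ the smallest $T$ among the $\epsilon$-accurate inputs that use $\omega$, and set $T_\omega(\epsilon)=+\infty$ if there is none.
\end{definition}

Our benchmark is the method of \citet{yao2023}, written for $m$ functions and in the original variables. It keeps the update of $x$, and it takes $(y_{t+1},\alpha_{t+1})$ to maximize
\begin{equation}
\label{eq:coupled}
\sum_{i=1}^my_ig_i(x_t,\alpha_i;z_t)-\frac{1}{\tau_t}\sum_{i=1}^my_i\Big(K\ln\frac{y_i}{y_{t,i}}+(\alpha_i-\alpha_{t,i})^2\Big),\qquad K=2(1+\sqrt2)^2,
\end{equation}
over $\Delta_m\times\I^m$. The next proposition is essentially known~\citep{lin2018,yao2023}. We prove it in Appendix~\ref{sec:upper} to make the dependence on $m$ explicit.

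\begin{proposition}
\label{prop:coupled}
Under Assumption~\ref{assum:class}, the method with update \eqref{eq:coupled} and suitable constant step sizes achieves $\E[\Pc(\bar x)]-H\leq\epsilon$ in $O(\epsilon^{-2}\ln m)$ iterations.
\end{proposition}

\begin{remark}
The subproblem of \citet{yao2023} has $m=3$, $x_0=0$, $H<0$, and two auxiliary dual variables in each constraint. Our lower bounds also hold in that format. We may translate $\X$ and subtract a common constant from all $F_i$, and an extra auxiliary variable with $G=0$ stays at zero. In all hard instances, $F_i$ and $G_i$ are affine in $x$.
\end{remark}

\section{GENERAL DIVERGENCES}
\label{sec:general}
In this section, we derive a lower bound that holds for every admissible $\omega$. All of our instances have identical functions $2,\dots,m$, which makes the dynamics of $y$ one-dimensional. Let
\[
\varphi(q):=\omega\Big(q,\frac{1-q}{m-1},\dots,\frac{1-q}{m-1}\Big),\qquad Q(s):=\argmax_{q\in[0,1]}\{sq-\varphi(q)\},\qquad R(s):=1-Q(s).
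\]
The uniform vector minimizes $\omega$, so $\varphi'(1/m)=0$. Let $s_-<0<s_+$ be the limits of $\varphi'$ at $0$ and $1$. They are finite in case 1 of Definition~\ref{def:admissible} and infinite in case 2. The function $R$ is continuous and non-increasing, with $R(0)=1-1/m$ and $R(s)\to0$ as $s\to\infty$. Moreover, $R(s)=0$ exactly when $s\geq s_+$, and $Q(s)=0$ exactly when $s\leq s_-$. One can read $R(s)$ as the total multiplier left to $m-1$ functions that have fallen behind by a cumulative amount $s$.

On such an instance, symmetry and strict convexity show by induction that coordinates $2,\dots,m$ of $y_t$ are equal, and so are those of $\alpha_t$. Write
\[
q_t:=y_{t,1},\qquad\rho_t:=1-q_t,\qquad s_t:=\varphi'(q_t),\qquad d_t:=\hat g_{t,1}-\hat g_{t,2}.
\]
The update of $y$ then maximizes $(s_t+\tau_td_t)q-\varphi(q)$ over $q\in[0,1]$, which gives
\begin{equation}
\label{eq:onedim}
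s_0=0,\qquad s_{t+1}=\Pi_{[s_-,s_+]}(s_t+\tau_td_t),\qquad\rho_t=R(s_t).
\end{equation}

The following four lemmas are necessary conditions for accuracy. Each of them assumes that the input of Algorithm~\ref{alg:smd} is $\epsilon$-accurate with $\epsilon\leq2^{-30}$. We have not tried to optimize the constants. The proofs are given in Appendix~\ref{sec:lemmas}.

\begin{lemma}
\label{lem:primal}
We have $\gamma_0\leq\epsilon$ and $\eta\geq1/(2\epsilon)$.
\end{lemma}

The second lemma says that $R(s)$ cannot decay faster than $1/s$ over a whole range of scales. Its instance holds $x$ in a region where the constraints are slack, and moves it to a slightly infeasible point once their multipliers are small.

\begin{lemma}
\label{lem:starve}
For every $a\in[\epsilon,2^{-12}]$, we have
\[
R(\tau a)\geq\min\Big\{\frac18,\ \frac{2^{-17}(m-1)}{\theta a}\Big\}\qquad\text{and}\qquad Q(-\tau a)>0.
\]
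\end{lemma}

The third lemma works in the opposite direction. On a curved domain, the bias that the multipliers of slack constraints cause in $x$ adds up over the scales.

\begin{lemma}
\label{lem:bias}
There is $D>0$ such that $D\geq R(\tau D)$ and $\int_0^DR(\tau a)\,da\leq2\epsilon$.
\end{lemma}

These two lemmas are compatible only if $\theta$ is large. However, a large $\theta$ makes $\alpha$ fluctuate, and the term $-\alpha^2$ turns the fluctuation into a systematic underestimate of the function.

\begin{lemma}
\label{lem:noise}
We have $\theta^2\leq256\,T(1+184\,\theta\epsilon)$.
\end{lemma}

Combining the lemmas gives our main result. The logarithm comes from integrating the bound $1/a$ of Lemma~\ref{lem:starve} in Lemma~\ref{lem:bias}. The proof is given in Appendix~\ref{sec:lower}.

\begin{theorem}
\label{thm:universal}
There is an absolute constant $c>0$ such that, for every $m\geq2$, every $\epsilon\in(0,2^{-30}]$ and every admissible $\omega$,
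\[
T_\omega(\epsilon)\geq\frac{c\,m\ln(1/\epsilon)}{\epsilon^2}.
\]
The bound holds even if accuracy is required only on problems with $d\leq2$ and affine $F_i$ and $G_i$.
\end{theorem}

\section{CLASSICAL DIVERGENCES}
\label{sec:classical}
For a particular $\omega$, the same lemmas give a bound in terms of the tail of $R$, which can be much larger than that of Theorem~\ref{thm:universal}.

\begin{theorem}
\label{thm:profile}
Let $\omega$ be admissible and let $s^*>0$ satisfy $R(s^*)=1/4$. If $\epsilon\leq2^{-30}$ and $R(2^{-15}s^*/\epsilon)<1/8$, then
\[
T_\omega(\epsilon)\geq\frac{c\,m}{\epsilon\,R(2^{-15}s^*/\epsilon)},
\]
where $c>0$ is an absolute constant and $1/0=+\infty$.
\end{theorem}

To see that these bounds are tight, consider for $p\in[0,1]$ the admissible functions
\[
\omega_p(y):=\sum_{i=1}^m\psi_p(y_i),\qquad\psi_p'(y):=\frac{1-y^{-p}}{p}\ \text{ for }p>0,\qquad\psi_0'(y):=\ln y.
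\]
Up to scaling and affine terms, $\omega_0$ is the negative Shannon entropy, $\omega_p$ is the negative Tsallis entropy of order $1-p$ for $0<p<1$, and $\omega_1$ is the logarithmic barrier $-\sum_i\ln y_i$.

\begin{theorem}
\label{thm:power}
The following statements hold.
\begin{itemize}
\item[1.] $T_{\omega_1}(\epsilon)=\Theta(m\epsilon^{-2}\ln(1/\epsilon))$ for all $m\geq2$ and $\epsilon\leq2^{-30}$, with absolute constants.
\item[2.] For fixed $m$ and $p\in(0,1)$, $T_{\omega_p}(\epsilon)=\Theta(\epsilon^{-1-1/p})$ as $\epsilon\to0$.
\item[3.] For fixed $m$, $T_{\omega_0}(\epsilon)=\exp(\Theta(1/\epsilon))$ as $\epsilon\to0$.
\item[4.] For $\omega(y)=\frac12\|y\|_2^2$, $T_\omega(\epsilon)=+\infty$ for all $m\geq2$ and $\epsilon\leq2^{-30}$.
\end{itemize}
The upper bounds are attained with constant step sizes.
\end{theorem}

The proofs are given in Appendices~\ref{sec:lower} and~\ref{sec:upper}. For the upper bounds, we view $\alpha_i$ as running gradient ascent on strongly concave functions with the irregular step size $\theta_ty_{t,i}$. Its regret stays small if the reciprocal of this step size grows by at most $2$ per iteration. The barrier updates $1/y_{t,i}$ additively, so this holds once $\theta$ is a sufficiently large constant multiple of $\tau$. In particular, the barrier needs no separation of time scales between $y$ and $\alpha$.

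\section{AN EXAMPLE WITH AUC-BASED FAIRNESS CONSTRAINTS}
\label{sec:example}
In this section, we show that outdated auxiliary variables also cause failure in the formulation of \citet{yao2023} itself. Let $h=w\xi$ be a linear score and let the surrogate loss be $(\cdot-c_2)^2$. For two subpopulations $\G$ and $\G'$, let $M:=\E[h|\G]-\E[h|\G']$ and
\[
L_{\G,\G'}(w,a,b,\alpha):=c_2^2-2c_2M+\E[(h-a)^2|\G]+\E[(h-b)^2|\G']+2\alpha M-\alpha^2.
\]
Minimizing over $(a,b)$ and maximizing over $\alpha$ gives the expected pairwise loss between $\G$ and $\G'$.

\begin{example}[Group AUC Fairness]
\label{ex:auc}
The label $\zeta$ is uniform on $\{\pm1\}$, the sensitive attribute equals $\zeta$, and $\xi=\delta\zeta$ for some $\delta>0$. Let $w\in[0,1/(5\delta)]$ and $c_2=0.7$. The fairness level is $\kappa=0.75$ and the level parameter is $r=0.11$. Write $+$ and $-$ for the two classes and $\circ$ for the whole population. The three functions in the level-set subproblem are
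\[
g_1=L_{+,-}-r,\qquad g_2=L_{-,+}+L_{\circ,\circ}-1-\kappa,\qquad g_3=L_{\circ,\circ}+L_{+,-}-1-\kappa.
\]
Each of the five terms has its own variables $(a,b,\alpha)\in\I^3$, and $x$ consists of $w$ and all $a$ and $b$.
\end{example}

\begin{proposition}
\label{prop:auc}
Fix $\eta,\theta\in(0,1/2]$, $\tau>0$, and an infinite schedule $\gamma_t\in(0,1]$ with $\sum_t\gamma_t=\infty$. Apply the updates of Algorithm~\ref{alg:smd} to Example~\ref{ex:auc} with $\omega=\omega_0$, $x_0=0$, and exact expectations in place of samples. If $\delta$ is small enough, then $w_t=1/(5\delta)$ for all large $t$. This model violates the surrogate fairness constraint by $0.03$, although $H<0$.
\end{proposition}

The proof is given in Appendix~\ref{sec:aucproof}.

\section{CONCLUSION and LIMITATION}
We studied stochastic mirror descent on the level-set subproblem of a convex program with min-max constraints, without the change of variables that makes the subproblem convex-concave. Over all admissible distance generating functions, the optimal complexity of Algorithm~\ref{alg:smd} is $\Theta(m\epsilon^{-2}\ln(1/\epsilon))$, and the logarithmic barrier attains it. The coupled divergence of \citet{yao2023} is therefore not needed for a $\tilde O(\epsilon^{-2})$ rate with a fixed number of constraints. Yet no method in this family matches its dependence on $\epsilon$ or on $m$.

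Our lower bounds do not cover adaptive step sizes, different schedules for different blocks, a truncated simplex, other averaging rules, or non-Euclidean steps for $x$ and $\alpha$. Our upper bounds for Algorithm~\ref{alg:smd} use the term $-\alpha^2$ that comes from the quadratic loss. We do not know the optimal complexity when the functions are merely concave in $\alpha$.

\appendix

\section{TECHNICAL LEMMAS AND THEIR PROOFS}
\label{sec:lemmas}
Throughout, $\Gamma_t:=\sum_{j<t}\gamma_j$. We use the following property of the projection step: for every $x\in\X$,
\begin{equation}
\label{eq:prox}
2\eta_t\langle\nabla_t,x_{t+1}-x\rangle\leq\|x_t-x\|_2^2-\|x_{t+1}-x\|_2^2.
\end{equation}
If $G_i=0$, then $\alpha_{t,i}=0$ for all $t$. Every instance below satisfies Assumption~\ref{assum:class}, and only the last one is random.

\subsection{Proof of Lemma~\ref{lem:primal}}
Let $\X=[0,1]$, $x_0=0$, and $F_i=-\lambda x$ and $G_i=0$ for all $i$, where $\lambda\in(0,1]$. The error is $\lambda(1-\bar x)$. For $\lambda=1$ it is at least $\gamma_0$, so $\gamma_0\leq\epsilon$. Next, $x_t\leq\eta\lambda\Gamma_t$ and $\sum_t\gamma_t\Gamma_t\leq1/2$, so $\bar x\leq\eta\lambda/2$. For $\lambda=2\epsilon$ we obtain $2\epsilon(1-\eta\epsilon)\leq\epsilon$, that is, $\eta\geq1/(2\epsilon)$.\qed

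\subsection{Proof of Lemma~\ref{lem:starve}}
Let $k:=m-1$ and $\rho^*:=R(\tau a)$. Suppose for a contradiction that
\begin{equation}
\label{eq:contra}
\rho^*<\frac18\qquad\text{and}\qquad\frac{\theta\rho^*}{k}<\frac{2^{-17}}{a}.
\end{equation}
Set $\lambda:=\max\{1/(8\eta a),4\rho^*\}$ and $\nu:=160a$. By Lemma~\ref{lem:primal} and the range of $a$, we have $\lambda\leq1/2$, $\nu\leq1/16$ and $\gamma_t\leq a$. Consider the instance
\[
\X=\{(u,v):0\leq v\leq1,\ 0\leq u\leq1+v\},\qquad x_0=(0,0),
\]
\[
F_1=-\lambda u,\quad G_1=0,\qquad F_i=-\lambda u+\nu-\tfrac54+v,\quad G_i=v\quad(i\geq2).
\]
Write $x_t=(u_t,v_t)$, and write $\alpha_t$ for the common value of $\alpha_{t,i}$ with $i\geq2$. Then
\[
\nabla_t=\big(-\lambda,\ \rho_t(1+\alpha_t)\big),\qquad d_t=\tfrac14-\nu+(1-v_t)-\alpha_tv_t+\alpha_t^2.
\]
We always have $d_t\geq-\nu$, and we have $d_t\geq1/8$ when $\alpha_t\in[0,1/16]$.

Let $t_v$ be the first time with $v_t>0$ and let $t_\alpha$ be the first time with $\alpha_t\notin[0,1/16]$. Either is $+\infty$ if there is no such time. Note that $\alpha_t=0$ for $t\leq t_v$. By \eqref{eq:onedim}, $s_t$ is non-decreasing up to time $t_\alpha$, and
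\begin{equation}
\label{eq:early}
s_t\geq\min\{\tau\Gamma_t/8,s_+\},\qquad\rho_t\leq R(\tau\Gamma_t/8)\qquad\text{for }t\leq t_\alpha.
\end{equation}

\textbf{Step 1: if $t_v<\infty$, then $\rho_{t_v}\leq4\rho^*$.} For $t<t_v$, the point $x_{t+1}$ is the projection of $(u_t+\eta_t\lambda,-\eta_t\rho_t)$, where $u_t\leq1$. If $u_t+\eta_t\lambda\leq1$, the projection is $(u_t+\eta_t\lambda,0)$. If $u_t+\eta_t\lambda>1$ and $\rho_t\geq\lambda$, the projection is the vertex $(1,0)$, whose normal cone is generated by $(1,-1)$ and $(0,-1)$. Hence $u_t\leq\eta\lambda\Gamma_t$ for $t<t_v$, and $v_{t_v}>0$ requires both $\eta\lambda\Gamma_{t_v}>1$ and $\rho_{t_v-1}<\lambda$. If $\lambda=4\rho^*$, the second condition proves the claim. Otherwise the first condition gives $\Gamma_{t_v}>8a$, and \eqref{eq:early} gives $\rho_{t_v}\leq\rho^*$.

\textbf{Step 2: $\rho_t\leq\rho^*$ whenever $\Gamma_t\geq8a$.} For $t\leq t_\alpha$ this follows from \eqref{eq:early}, so assume $t_\alpha<\infty$. For $t_v\leq t<t_\alpha$, Step 1 and \eqref{eq:contra} give
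\[
\beta_t:=\theta_t\rho_t/k\leq2^{-15}\gamma_t/a\leq2^{-15},\qquad\alpha_{t+1}=(1-2\beta_t)\alpha_t+\beta_tv_t\in[0,\alpha_t+\beta_t].
\]
Therefore $1/16<\alpha_{t_\alpha}\leq2^{-15}\Gamma_{t_\alpha}/a$, and so $\Gamma_{t_\alpha-1}\geq2047a$. Since $\alpha$ moves at time $t_\alpha-1$, we have $\rho_{t_\alpha-1}>0$, that is, $s_{t_\alpha-1}<s_+$. Now \eqref{eq:early} gives
\[
s_{t_\alpha}\geq s_{t_\alpha-1}\geq255\,\tau a\geq\tau(a+\nu).
\]
Because $d_t\geq-\nu$, all later steps together lower $s_t$ by at most $\tau\nu$. Thus $s_t\geq\tau a$ and $\rho_t\leq\rho^*$ for all $t\geq t_\alpha$.

\textbf{Step 3: the output $\bar x=(\bar u,\bar v)$ has $1-\bar v\leq50a$.} Let $t_1$ be the first time with $\Gamma_t\geq8a$, and let $x^\circ=(2,1)$. For $t\geq t_1$, Step 2 gives $\rho_t(1+\alpha_t)\leq2\rho^*\leq\lambda/2$. Since $2-u\geq1-v\geq0$ on $\X$,
\[
\langle\nabla_t,x_{t+1}-x^\circ\rangle=\lambda(2-u_{t+1})-\rho_t(1+\alpha_t)(1-v_{t+1})\geq\frac\lambda2(1-v_{t+1}).
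\]
We sum \eqref{eq:prox} over $t\geq t_1$ and use $\gamma_{t+1}\leq\gamma_t$ and $\|x_{t_1}-x^\circ\|_2^2\leq5$. This gives
\[
\sum_{t>t_1}\gamma_t(1-v_t)\leq\frac{5}{\eta\lambda}\leq40a.
\]
The times $t\leq t_1$ have total weight at most $8a+2\gamma_0\leq10a$, which proves the claim.

\textbf{Step 4: the error exceeds $\epsilon$.} We have $\Pc(u,v)=-\lambda u+\max\{0,\chi(v)\}$, where $\chi(v):=\nu-\frac54+v+\frac{v^2}{4}$. The function $\chi$ satisfies $\chi(1)=\nu$ and has slope between $1$ and $3/2$ on $[0,1]$. Step 3 gives $\Pc(\bar x)\geq-2\lambda+\nu-75a$. Since $\chi(1-\nu)\leq0$, we also have $H\leq\Pc(2-\nu,1-\nu)=-2\lambda+\lambda\nu$. The error is thus at least $\nu/2-75a=5a>\epsilon$, a contradiction. This proves the first inequality.

For the second inequality, exchange the roles of function $1$ and functions $2,\dots,m$ in the instance. The same proof applies with $k=1$ and with $(s_t,s_+,d_t,\rho_t,R(s))$ replaced by $(-s_t,-s_-,-d_t,q_t,Q(-s))$. It gives $Q(-\tau a)\geq\min\{1/8,2^{-17}/(\theta a)\}>0$.\qed

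\subsection{Proof of Lemma~\ref{lem:bias}}
Consider the instance
\[
\X=\{(u,v):v^2/2\leq u\leq1/2\},\qquad x_0=(1/2,1),\qquad F_1=u,\qquad F_i=u-v\quad(i\geq2),
\]
with all $G_i=0$. Then $\Pc(u,v)\geq u$, $H=0$, $d_t=v_t$ and $\nabla_t=(1,-\rho_t)$.

We show by induction that $x_t=(v_t^2/2,v_t)$ with $0<v_t\leq1$ and $v_t\geq\rho_t$. This holds at $t=0$. Suppose it holds at time $t$, and let
\[
\mu(v):=\eta_t+\frac{v^2-v_t^2}{2},\qquad\chi(v):=v\mu(v)-(v_t+\eta_t\rho_t-v).
\]
We have $\chi(\rho_t)\leq0\leq\chi(v_t)$ and $\chi(0)<0$, so $\chi$ has a positive root $v\in[\rho_t,v_t]$. At this root, $v\mu(v)=v_t+\eta_t\rho_t-v\geq0$, so $\mu(v)\geq0$. Moreover,
\[
x_t-\eta_t\nabla_t-(v^2/2,v)=\mu(v)\,(-1,v).
\]
The vector $(-1,v)$ is an outward normal of $\X$ at $(v^2/2,v)$, so $x_{t+1}=(v^2/2,v)$. Finally, $d_t>0$ gives $\rho_{t+1}\leq\rho_t\leq v$, which completes the induction.

Let $D_t:=\sum_{j<t}\gamma_jv_j$ and $D:=D_T$. Since every $d_t$ is positive, \eqref{eq:onedim} gives $\rho_t=R(\tau D_t)$. As $R$ is non-increasing, we obtain $D\geq\sum_t\gamma_t\rho_t\geq R(\tau D)$ and
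\[
2\epsilon\geq2\bar u=\sum_t\gamma_tv_t^2\geq\sum_t(D_{t+1}-D_t)R(\tau D_t)\geq\int_0^DR(\tau a)\,da.
\]
This completes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:noise}}
Let $z$ be uniform on $\{\pm1\}$ and consider the instance
\[
\X=[-1,1],\qquad x_0=0,\qquad F_1=x/3,\quad G_1=z/4,\qquad F_i=-x,\quad G_i=0\quad(i\geq2).
\]
Then $\Pc(x)=\max\{x/3,-x\}$ and $H=0$, so $\E[\bar x]\leq3\epsilon$. Writing $\alpha_t$ for $\alpha_{t,1}$, we have
\[
\nabla_t=\tfrac43q_t-1,\qquad d_t=\tfrac43x_t+\tfrac14\alpha_tz_t-\alpha_t^2.
\]
We always have $d_t\geq-3$, and we have $d_t>0$ when $x_t=1$.

\textbf{Step 1: $A:=\E[\sum_t\gamma_t\alpha_t^2]\leq46\epsilon$.} Suppose $s_t<0$, and let $t_0<t$ be the last earlier time with $s_{t_0}\geq0$. The upper truncation in \eqref{eq:onedim} is inactive between these times, so $s_t\geq\tau\sum_{j=t_0}^{t-1}\gamma_jd_j$. For $t_0<j<t$ we have $q_j<1/m\leq1/2$, and hence $x_{j+1}\geq\min\{1,x_j+\eta\gamma_j/3\}$. By Lemma~\ref{lem:primal}, the times $j\in[t_0,t)$ with $x_j<1$ therefore have total weight at most $6/\eta+2\gamma_0\leq14\epsilon$. This shows that $s_t\geq-42\epsilon\tau$ for all $t$, on every sample path.

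Lemma~\ref{lem:starve} gives $s_-<-2^{-12}\tau<-42\epsilon\tau$, so the lower truncation in \eqref{eq:onedim} is never active. Consequently $\sum_t\gamma_td_t\geq s_T/\tau\geq-42\epsilon$. Taking expectations gives $\frac43\E[\bar x]-A\geq-42\epsilon$, which proves the claim.

\textbf{Step 2: $\E[\sum_t\gamma_tq_t]\geq1/3$.} Summing \eqref{eq:prox} with $x=1$ gives
\[
\sum_t\gamma_t\big(1-\tfrac43q_t\big)(1-x_{t+1})\leq\frac{1}{2\eta}\leq\epsilon.
\]
Since $0\leq1-x_{t+1}\leq2$ and the schedule is non-increasing,
\[
\frac83\sum_t\gamma_tq_t\geq\sum_t\gamma_t(1-x_{t+1})-\epsilon\geq1-\bar x-\gamma_0-\epsilon.
\]
The expectation of the right-hand side is at least $1-5\epsilon$, and the claim follows.

\textbf{Step 3: accumulation of the noise.} Let $\beta_t:=\theta_tq_t$, so that $\alpha_{t+1}=\Pi_\I((1-2\beta_t)\alpha_t+\beta_tz_t/4)$. Let $\E_t$ be the expectation conditional on $z_0,\dots,z_{t-1}$. If $\beta_t>1/2$, then $|\alpha_{t+1}|\geq1/8$ for at least one value of $z_t$, so $\E_t[\alpha_{t+1}^2]\geq1/128$. With $\gamma_T:=0$,
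\[
\sum_t\gamma_t\Pr(\beta_t>\tfrac12)\leq\gamma_0+\sum_t\gamma_{t+1}\Pr(\beta_t>\tfrac12)\leq\epsilon+128A\leq\frac1{12}.
\]
Let $\tilde\beta_t:=\beta_t$ if $\beta_t\leq1/2$ and $\tilde\beta_t:=0$ otherwise. The last display and Step 2 give $\E[\sum_t\tilde\beta_t]\geq\theta/4$. Next,
\[
\E_t[\alpha_{t+1}^2]\geq\alpha_t^2-4\beta_t\alpha_t^2+\tilde\beta_t^2/16.
\]
Indeed, the projection is inactive if $\beta_t\leq1/2$, and the right-hand side is non-positive otherwise. We sum this inequality and use $\beta_t\leq\theta\gamma_t$ and the Cauchy--Schwarz inequality to obtain
\[
\frac{\theta^2}{256\,T}\leq\frac1{16}\E\Big[\sum_t\tilde\beta_t^2\Big]\leq\E[\alpha_T^2]+4\theta A\leq1+184\,\theta\epsilon.
\]
This completes the proof.\qed

\section{PROOFS OF THE LOWER BOUNDS}
\label{sec:lower}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
Take any $\epsilon$-accurate input. Let $\ell:=\ln(1/\epsilon)\geq30\ln2$ and $\sigma:=8\epsilon/\ell$. We first show that
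\begin{equation}
\label{eq:theta}
\theta\geq2^{-20}(m-1)\ell/\epsilon.
\end{equation}
Suppose not. Then $2^{-17}(m-1)/\theta>\sigma$. Let $a_1:=\epsilon^{2/3}\in[4\epsilon,2^{-12}]$. Since $\sigma/(4\epsilon)<1/8$, Lemma~\ref{lem:starve} gives
\[
R(\tau a)\geq\sigma/a\qquad\text{for all }a\in[4\epsilon,a_1].
\]
In particular, $R(\tau a_1)\geq\sigma/a_1\geq a_1$, because $\ell\leq8\epsilon^{-1/3}$. The number $D$ in Lemma~\ref{lem:bias} must then satisfy $D\geq a_1$, since $D<a_1$ would imply $D\geq R(\tau D)\geq R(\tau a_1)\geq a_1$. Hence
\[
2\epsilon\geq\int_{4\epsilon}^{a_1}\frac{\sigma}{a}\,da=\frac{8\epsilon}{\ell}\Big(\frac\ell3-\ln4\Big)\geq8\epsilon\Big(\frac13-\frac1{15}\Big)>2\epsilon.
\]
This contradiction proves \eqref{eq:theta}.

By \eqref{eq:theta}, $\theta\epsilon\geq2^{-16}$, so $1+184\,\theta\epsilon\leq2^{17}\theta\epsilon$. Lemma~\ref{lem:noise} now gives
\begin{equation}
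\label{eq:Ttheta}
T\geq2^{-25}\theta/\epsilon.
\end{equation}
The theorem follows from \eqref{eq:theta}, \eqref{eq:Ttheta} and $m-1\geq m/2$. The instances used have $d\leq2$ and are affine in $x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:profile}]
Take any $\epsilon$-accurate input and let $D$ be as in Lemma~\ref{lem:bias}. If $\tau D<s^*$, then $D\geq R(\tau D)\geq1/4$, and the integral in that lemma is at least $1/16>2\epsilon$. So $\tau D\geq s^*$, and the integral is at least $s^*/(4\tau)$. This gives $\tau\geq s^*/(8\epsilon)$. By Lemma~\ref{lem:starve} with $a=2^{-12}$,
\[
R(2^{-15}s^*/\epsilon)\geq R(2^{-12}\tau)\geq\min\Big\{\frac18,\frac{m-1}{32\,\theta}\Big\}.
\]
If the left-hand side is zero, this is impossible and no input is $\epsilon$-accurate. Otherwise it lies in $(0,1/8)$, so $\theta\geq(m-1)/(32R(2^{-15}s^*/\epsilon))$. We conclude by \eqref{eq:Ttheta}.
\end{proof}

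\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:power}]
Statement 1 follows from Theorem~\ref{thm:universal}. For $\omega_p$, the number $y:=R(s)/(m-1)$ satisfies $s=\psi_p'(Q(s))-\psi_p'(y)\leq-\psi_p'(y)$. For $s>0$, this gives $y\leq(ps)^{-1/p}$ if $p>0$ and $y\leq e^{-s}$ if $p=0$. The lower bounds in statements 2 and 3 now follow from Theorem~\ref{thm:profile}. For $\omega=\frac12\|y\|_2^2$ we have $\varphi'(q)=q-(1-q)/(m-1)$, so $s_+=1$ and $s^*\geq1/2$. Hence $R(2^{-15}s^*/\epsilon)=0$, and Theorem~\ref{thm:profile} gives statement 4.
\end{proof}

\section{PROOFS OF THE UPPER BOUNDS}
\label{sec:upper}
In this section, $\gamma_t=1/T$ and $C$ denotes absolute constants. It suffices to reach error $C\epsilon$ for $\epsilon\leq1/3$, since we can then rescale $\epsilon$. Assumption~\ref{assum:class} gives $|g_i|\leq9$, $|\partial_\alpha g_i|\leq6$ and $\|\nabla_xg_i\|_2\leq8$.

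We use the standard regret bound of mirror descent~\citep[Lemma~2.1]{nemirovski2009}. Suppose the distance generating function is $1$-strongly convex in a norm with dual norm $\|\cdot\|_*$. Then mirror ascent with constant step size $\tau/T$ and arbitrary payoff vectors $c_t$ satisfies, for every comparator $y$,
\begin{equation}
\label{eq:regret}
\frac1T\sum_t\langle c_t,y-y_t\rangle\leq\frac{V(y,y_0)}{\tau}+\frac{\tau}{2T}\max_t\|c_t\|_*^2.
\end{equation}

\begin{lemma}
\label{lem:reduction}
Suppose $x_t$ is updated as in Algorithm~\ref{alg:smd} and $(y_t,\alpha_t)\in\Delta_m\times\I^m$ depends only on $z_0,\dots,z_{t-1}$. Suppose that, for a constant $B$ and on every sample path,
\begin{equation}
\label{eq:dualregret}
U:=\max_{i}\max_{\alpha\in\I}\frac1T\sum_tg_i(x_t,\alpha;z_t)\leq\frac1T\sum_t\langle y_t,\hat g_t\rangle+B.
\end{equation}
Then $\E[\Pc(\bar x)]-H\leq B+8/\eta+32\eta/T+C\sqrt{(\ln m)/T}$.
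\end{lemma}

\begin{proof}
Let $x^*$ minimize $\Pc$. Conditional on the past, the function $x\mapsto\sum_iy_{t,i}\E_z[g_i(x,\alpha_{t,i};z)]$ is convex and is at most $H$ at $x^*$. Its value and gradient at $x_t$ have the unbiased estimates $\langle y_t,\hat g_t\rangle$ and $\nabla_t$. The Euclidean case of \eqref{eq:regret} therefore gives
\[
\E\Big[\frac1T\sum_t\langle y_t,\hat g_t\rangle\Big]-H\leq\E\Big[\frac1T\sum_t\langle\nabla_t,x_t-x^*\rangle\Big]\leq\frac8\eta+\frac{32\eta}{T}.
\]
Let $N_i^F:=\frac1T\sum_t(F_i(x_t;z_t)-\E_z[F_i(x_t;z)])$ and define $N_i^G$ in the same way. By convexity, $\Pc(\bar x)\leq U+\max_i(|N_i^F|+|N_i^G|)$. These $2m$ quantities are averages of bounded martingale differences. By Azuma's inequality and a union bound, the last maximum has expectation at most $C\sqrt{(\ln m)/T}$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:power}]
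Fix $p\in[0,1]$. The iterates $y_t$ are positive and satisfy
\[
\psi_p'(y_{t+1,i})=\psi_p'(y_{t,i})+\frac\tau T(\hat g_{t,i}-\lambda_t)
\]
for some scalar $\lambda_t$. It lies between $\min_i\hat g_{t,i}$ and $\max_i\hat g_{t,i}$, because the coordinates of $y$ cannot all increase or all decrease. So $\psi_p'(y_{t,i})$ changes by at most $18\tau/T$ per iteration. Consequently $y_{t,i}\geq\underline y$, where $\underline y$ is defined by $\psi_p'(\underline y)=\psi_p'(1/m)-18\tau$. The derivative of $1/y$ with respect to $\psi_p'(y)$ is $-y^{p-1}$, and so
\[
\Big|\frac{1}{y_{t+1,i}}-\frac{1}{y_{t,i}}\Big|\leq\frac{18\tau}{T}\,\underline y^{\,p-1}.
\]
We choose $\theta:=9\tau\underline y^{\,p-1}\geq\tau$. For each $i$, the step size $\beta_t:=\theta y_{t,i}/T$ of $\alpha_{t,i}$ then satisfies
\begin{equation}
\label{eq:slow}
\frac{1}{\beta_{t+1}}-\frac{1}{\beta_t}\leq2.
\end{equation}

Fix $i$ and $\alpha\in\I$, and let $e_t:=(\alpha_{t,i}-\alpha)^2$. Since $g_i$ is quadratic in $\alpha$ and the projection is non-expansive,
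\[
g_i(x_t,\alpha;z_t)-\hat g_{t,i}=\partial_\alpha g_i(x_t,\alpha_{t,i};z_t)(\alpha-\alpha_{t,i})-e_t\leq\frac{e_t-e_{t+1}}{2\beta_t}+18\beta_t-e_t.
\]
When we sum over $t$, the coefficient of each $e_t$ with $t\geq1$ is non-positive by \eqref{eq:slow}. Using $e_0\leq1$ and $\beta_0=\theta/(mT)$, we obtain
\begin{equation}
\label{eq:alpharegret}
\frac1T\sum_tg_i(x_t,\alpha;z_t)\leq\frac1T\sum_t\hat g_{t,i}+\frac{m}{2\theta}+\frac{18\theta}{T}.
\end{equation}

Since $\psi_p''(y)\geq1/y$, the function $\omega_p$ is $1$-strongly convex in $\|\cdot\|_1$ on $\Delta_m$. Let $y^{(i)}$ be $(1-\epsilon)$ times the $i$th vertex plus $\epsilon y_0$. Let $\Lambda:=\max\{m,V(y^{(i)},y_0)\}$, which does not depend on $i$. By \eqref{eq:regret},
\[
\frac1T\sum_t\hat g_{t,i}\leq\frac1T\sum_t\langle y^{(i)},\hat g_t\rangle+18\epsilon\leq\frac1T\sum_t\langle y_t,\hat g_t\rangle+\frac\Lambda\tau+\frac{41\tau}{T}+18\epsilon.
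\]
Now take $\eta=1/\epsilon$, $\tau=\Lambda/\epsilon$ and $T=\lceil\theta/\epsilon\rceil\geq m/\epsilon^2$. The last display and \eqref{eq:alpharegret} give \eqref{eq:dualregret} with $B\leq C\epsilon$. By Lemma~\ref{lem:reduction}, the error is at most $C\epsilon$.

It remains to evaluate $T=\lceil9\Lambda\epsilon^{-2}\underline y^{\,p-1}\rceil$. Note that $V(y^{(i)},y_0)=\omega_p(y^{(i)})-\omega_p(y_0)$. For $p=1$, the inequality $y^{(i)}\geq\epsilon y_0$ gives $\Lambda\leq m\ln(1/\epsilon)$, so $T=O(m\epsilon^{-2}\ln(1/\epsilon))$. For $p<1$, the function $\omega_p$ is bounded, so $\Lambda$ is bounded in terms of $m$ and $p$. If $0<p<1$, then $\underline y^{\,-p}=m^p+18p\tau$, which gives $T=O(\epsilon^{-2-(1-p)/p})=O(\epsilon^{-1-1/p})$. If $p=0$, then $1/\underline y=me^{18\tau}$, which gives $T=\exp(O(1/\epsilon))$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:coupled}]
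In \eqref{eq:coupled}, the variable $\alpha_{t+1,i}$ attains
\[
c_{t,i}:=\max_{\alpha\in\I}\big\{g_i(x_t,\alpha;z_t)-(\alpha-\alpha_{t,i})^2/\tau_t\big\},
\]
and $y_{t+1,i}$ is proportional to $y_{t,i}\exp(\tau_tc_{t,i}/K)$. We have $|c_{t,i}|\leq9$ and $c_{t,i}\leq\hat g_{t,i}+9\tau_t$. By strong concavity, every $\alpha\in\I$ satisfies
\[
g_i(x_t,\alpha;z_t)\leq c_{t,i}+\frac{(\alpha-\alpha_{t,i})^2-(\alpha-\alpha_{t+1,i})^2}{\tau_t}.
\]
We sum over $t$ and apply \eqref{eq:regret} to the entropy with step size $\tau/(KT)$. This gives \eqref{eq:dualregret} with $B=(1+K\ln m)/\tau+C\tau/T$. The result follows from Lemma~\ref{lem:reduction} with $\eta=1/\epsilon$, $\tau=(\ln m)/\epsilon$ and $T=\lceil\epsilon^{-2}\ln m\rceil$.
\end{proof}

\section{PROOF OF PROPOSITION~\ref{prop:auc}}
\label{sec:aucproof}
Let $v:=\delta w\in[0,0.2]$, so the score is $v$ on the positive class and $-v$ on the negative class. After optimizing all auxiliary variables, the three functions become
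\[
(0.7-2v)^2-0.11,\qquad6v^2+2.8v-0.77,\qquad6v^2-2.8v-0.77.
\]
All three are negative at $v=0.19$, so $H<0$. The second equals $0.03$ at $v=0.2$. On the other hand, when the auxiliary variables of the constraints are zero,
\begin{equation}
\label{eq:stale}
\max\{g_2,g_3\}=4v^2+2.8v-0.77\leq-0.05\qquad\text{for all }v\in[0,0.2].
\end{equation}
If $(a,b,\alpha)$ are the auxiliary variables of the objective, then
\begin{equation}
\label{eq:objective}
g_1=(0.7-2v)^2-0.11+(a-v)^2+(b+v)^2-(\alpha-2v)^2.
\end{equation}

Below, $C$ denotes constants that depend only on $\eta$, $\tau$ and $\theta$. Since $v=\delta w$, the update of $w$ is a projected gradient step in $v$ with step size $\delta^2\eta_t$. The derivatives in $v$ are bounded, so
\[
|v_{t+1}-v_t|\leq C\delta^2\gamma_t,\qquad v_t\leq C\delta^2\Gamma_t.
\]
Each auxiliary variable of $g_i$ moves a fraction $2\eta_ty_{t,i}$ or $2\theta_ty_{t,i}$ of the way to its optimal value at $v_t$. This fraction is at most $\gamma_ty_{t,i}\leq1$, and the optimal value has absolute value at most $2v_t$.

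We show by induction that $g_1-\max\{g_2,g_3\}\geq0.02$ at every iterate. Suppose this holds before time $t$. The entropic update then gives $y_{j,1}\geq1/3$ and $y_{j,2},y_{j,3}\leq e^{-0.02\tau\Gamma_j}$ for all $j\leq t$. At time $t$, every auxiliary variable of a constraint therefore has absolute value at most
\[
\sum_{j<t}2\gamma_jv_je^{-0.02\tau\Gamma_j}\leq C\delta^2\int_0^\infty\Gamma e^{-0.02\tau\Gamma}\,d\Gamma\leq C\delta^2,
\]
where the comparison with the integral uses $\gamma_j\leq1$. Next, let $e_j$ be any one of $a-v$, $b+v$ and $\alpha-2v$ at time $j$. Then $e_0=0$ and, for $j<t$,
\[
|e_{j+1}|\leq\big(1-\tfrac23\min\{\eta,\theta\}\gamma_j\big)|e_j|+C\delta^2\gamma_j,
\]
so $|e_t|\leq C\delta^2$. By \eqref{eq:stale} and \eqref{eq:objective}, at time $t$ we have $g_1\geq-0.02-C\delta^4$ and $\max\{g_2,g_3\}\leq-0.05+C\delta^2$. For small $\delta$, this completes the induction.

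It follows that $y_{t,1}\to1$. By \eqref{eq:objective} and the bound on $e_t$, we have $\partial_vg_1\leq-1.2+C\delta^2\leq-1$ at every iterate. Hence $\sum_iy_{t,i}\partial_vg_i\leq-1/2$ for all large $t$. Since $\sum_t\gamma_t=\infty$, the variable $v_t$ reaches $0.2$ after finitely many iterations and stays there.\qed

\end{document}
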